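# DIFFERENTIABILITY OF MEAN–RISK MODELS WITH MIXED–INTEGER RECOURSE UNDER CONTAMINATION: A NECESSARY AND SUFFICIENT CONDITION ON THE RISK MEASURE

Claude

*Autonomous unpublished manuscript*

We determine the risk measures for which the local optimal value of a two-stage mixed-integer linear model has a directional derivative, possibly infinite, under contamination of the distribution. We admit every law-invariant, monotone and translation equivariant functional which is continuous in the Wasserstein metric of order $p\ge1$. We assume complete and dual feasible recourse with rational matrices, and finite moments of order $p$. The derivative exists in all such models if and only if the functional satisfies a regularity condition which involves only distributions on the real line. It is then given by an envelope formula, which contains Branda's formula for the mean-CVaR model and needs no assumption on the discontinuities of the loss. The condition holds for functionals concave in the distribution, and we make it explicit for Lipschitz distortions. It fails for expectiles at levels above $1/2$ and for mean-semideviations of every order, although these risk measures are coherent.

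*Keywords:* mean-risk model, mixed-integer value function, contamination techniques, derivatives of optimal value function, law-invariant risk measures

*Classification:* 90C15, 90C11, 90C31, 91G70

## 1. INTRODUCTION

The optimal value of a stochastic program depends on a distribution which is seldom known exactly. The contamination technique measures this dependence. It mixes the reference distribution $\mu$ with a stress distribution $\nu$ and differentiates the optimal value with respect to the weight of $\nu$, cf. [9]. If the derivative obeys an envelope formula, it can be evaluated from the solutions of the unperturbed problem. This is especially useful with integer recourse, where the losses are discontinuous and every new solution is expensive.

Branda [2, Theorem 3.1] proved such a formula for the mean-risk model with Conditional Value at Risk (CVaR) of Schultz and Tiedemann [18]. He assumed moments of order greater than one and a complete local minimizer set. He also required that $\mu$ gives no mass to the discontinuities of the loss at any feasible decision. We refer to [8] for the risk-neutral case and to [3] for lower partial moments. The proof in [2] uses an auxiliary variable which makes the objective linear in the distribution. For such objectives continuity is not essential, cf. the derivative of the infimum functional used in [15].

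Less is known for general risk measures. Continuity of the optimal value for law-invariant convex risk measures is treated in [5], and derivatives of the risk functional itself in [10, 12]. Limit theorems for optimal values with mixed-integer losses are given in [11] for absolute semideviations and divergence risk measures. To our knowledge, the range of risk measures for which the theorem of [2] remains valid has not been determined.

We determine this range among the law-invariant, monotone, translation equivariant and Wasserstein continuous functionals. Theorem 3.5 states a dichotomy. Either the envelope formula holds in every mixed-integer model, or the derivative does not even exist in some model with a continuous loss and a unique optimal solution. The alternative is decided by a regularity property of the risk functional.

This property is a variant of Clarke regularity, and the sufficiency proof follows the pattern of the theorems on maximum functions in [7] and [4, Theorem 2.8.2]. It is also known that the envelope formula can fail for an objective which is itself a maximum, cf. [14, Example 2.1]. The main new step is a description of the ways in which the distributions of mixed-integer losses can converge, together with a converse which realizes all of them, up to any prescribed accuracy along a subsequence, by a single recourse function. It allows us to prove that the condition is necessary.

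Section 2 introduces the model and describes the limits of loss distributions. Section 3 contains the characterization. In Section 4 we evaluate the condition for particular risk measures.

## 2. MEAN–RISK MODEL

### 2.1. Risk functionals

We fix $p\in[1,\infty)$. By $\mathcal P_p$ we denote the Borel probability measures with finite $p$-th moments on the Euclidean space at hand. Measures on $\mathbb R$ are identified with their distribution functions, and $d_p(F,G)=\|F^{-1}-G^{-1}\|_{L^p(0,1)}$ is the Wasserstein metric.

A *risk functional* is a map $\mathcal R:\mathcal P_p(\mathbb R)\to\mathbb R$ with the following properties, where $\mathcal R(Y)$ stands for its value at the law of $Y$:

- (R1) monotonicity: $\mathcal R(Y)\le\mathcal R(Y')$ if $Y\le Y'$ almost surely;
- (R2) translation equivariance: $\mathcal R(Y+r)=\mathcal R(Y)+r$ for $r\in\mathbb R$;
- (R3) continuity with respect to $d_p$.

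We call $\mathcal R$ *strictly monotone* if the inequality in (R1) is strict unless $Y=Y'$ almost surely. Property (R1) means monotonicity in the first order stochastic dominance $\preceq$. Mixing of distributions preserves this order and is $d_p$-continuous.

Every real-valued law-invariant convex risk measure on $L^p(0,1)$ is norm continuous, cf. [17, Proposition 3.1], and hence is a risk functional. We do not assume convexity. If $\mathcal R_0$ is a risk functional and $\rho\in[0,1]$, then so is the *mean-risk functional*
$$\mathcal R(Y)=(1-\rho)\,\mathrm EY+\rho\,\mathcal R_0(Y).\tag{1}$$
It is strictly monotone for $\rho<1$. For $\mathcal R_0=\mathrm{CVaR}_\alpha$ with $\alpha\in(0,1)$, we have by [16, Theorem 10]
$$\mathcal R(F)=\min_{\eta\in\mathbb R}\int f_\eta\,\mathrm dF,\qquad f_\eta(z)=(1-\rho)z+\rho\Big(\eta+\frac{[z-\eta]^+}{1-\alpha}\Big).\tag{2}$$
If $\rho>0$, the minimizers form the interval $I(F)$ between the lower and the upper $\alpha$-quantile of $F$.

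### 2.2. Mixed–integer value function

Let $\xi=(h,T)\in\mathbb R^{s(n+1)}$ collect the random right-hand side and technology matrix. The loss of a decision $x\in\mathbb R^n$ is
$$Z(x,\xi)=c^Tx+\Phi(h-Tx),$$
$$\Phi(z)=\min\{q^Ty+q'^Ty':\ Wy+W'y'=z,\ y\in\mathbb Z^m_+,\ y'\in\mathbb R^{m'}_+\}.$$
Throughout, $W$ and $W'$ are rational, and we assume

- (A1) complete recourse: $W(\mathbb Z_+^m)+W'(\mathbb R_+^{m'})=\mathbb R^s$;
- (A2) dual feasibility: $W^Tu\le q$ and $W'^Tu\le q'$ for some $u\in\mathbb R^s$.

Unlike [2], we allow costs of both signs, and the converse results use this freedom. We write $M_d(x)$ for the set of those $\xi$ for which $\Phi$ is discontinuous at $h-Tx$.

The next lemma is known, cf. [1]. We recall the proximity argument of [6] to obtain it in the form we need.

**Lemma 2.1.** There are a finite set $U\subset\mathbb R^s$ and a polyhedral cone $\mathcal C$ such that, on each bounded subset of $\mathbb R^s$,
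$$\Phi(z)=\min\Big\{q^Ty+\max_{u\in U}u^T(z-Wy):\ y\in\mathcal Y,\ z-Wy\in\mathcal C\Big\}\tag{3}$$
for a suitable finite set $\mathcal Y$. Moreover, $\Phi$ is lower semicontinuous and $|\Phi(z)|\le C(1+\|z\|)$.

*Proof.* The linear relaxation has a basic optimal solution $\bar v$ with $\|\bar v\|\le C\|z\|$. Let $v=(y,y')$ be feasible for the mixed-integer problem. The difference $v-\bar v$ lies in the intersection of the kernel of $(W,W')$ with an orthant. Each of these finitely many cones is generated by finitely many integer vectors $g_i$.

Write $v-\bar v=\sum\lambda_ig_i$ with $\lambda_i\ge0$, and put $g=\sum\lfloor\lambda_i\rfloor g_i$. Both $\bar v+g$ and $v-g$ lie coordinatewise between $\bar v$ and $v$. Since $\bar v$ is optimal, $g$ has nonnegative cost. Thus $v-g$ is feasible for the mixed-integer problem, costs no more than $v$, and lies within a constant distance of $\bar v$. This gives the growth bound and the set $\mathcal Y$.

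For fixed $y$, the problem in $y'$ is feasible exactly when $z-Wy\in\mathcal C:=W'(\mathbb R^{m'}_+)$. Its value is given by linear programming duality, with $U$ containing one point of each minimal face of the dual feasible set. This proves (3), which implies lower semicontinuity. □

We will use the particular recourse function
$$\Phi_*(z_1,z_2)=z_1+z_2+\operatorname{dist}(z_2,4\mathbb Z).\tag{4}$$
It is the minimum of $y_1'-y_2'+4(y_1-y_2)+2y_3'$ over $y\in\mathbb Z^2_+$ and $y'\in\mathbb R^4_+$ subject to
$$y_1'-y_2'=z_1,\qquad 4(y_1-y_2)+y_3'-y_4'=z_2 .$$
It is Lipschitz continuous and satisfies (A1), and (A2) holds with $u=(1,1)^T$.

### 2.3. Convergence of loss distributions

**Definition 2.2.** A sequence $F_k$ converges *tamely* to $F$ in $\mathcal P_p(\mathbb R)$ if, on some probability space, there are a random variable $A$ with law $F$, a finite-dimensional random vector $B\in L^p$ and random variables $\Delta_k$ such that $F_k$ is the law of
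$$A+a_k^TB+\Delta_k,$$
where the vectors $a_k$ are deterministic and
$$a_k\to0,\qquad\|\Delta_k\|_p\to0,\qquad P(\Delta_k\ne0)\to0 .$$

Thus $F_k$ arises from $F$ by a small linear shift and a change on a rare event. Tame convergence implies convergence in $d_p$. The next two propositions show that it is the convergence which mixed-integer recourse produces.

**Proposition 2.3.** Let $x_k\to\bar x$. There are a subsequence and a Borel function $A\ge Z(\bar x,\cdot)$, equal to $Z(\bar x,\cdot)$ outside $M_d(\bar x)$, with the following property. Under every $\mu\in\mathcal P_p$, the laws of $Z(x_k,\cdot)$ converge tamely along the subsequence to the law of $A$.

*Proof.* Every sequence $e_k$ in a Euclidean space has a subsequence along which the sign of $v^Te_k$ is eventually constant for every $v$. We show this by induction on the dimension. The claim is trivial if $e_k=0$ infinitely often. Otherwise we may assume that $e_k/\|e_k\|\to e$, and we apply the induction hypothesis to the projections of $e_k$ onto $e^\perp$. This covers all $v\perp e$. For any other $v$, the sign is eventually that of $v^Te$.

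Take such a subsequence for $e_k=x_k-\bar x$. Then every affine function has an eventually constant sign at the points $x_k$.

Fix $\xi$. In (3) with $z=h-Tx$, the admissible $y$ and the optimal pairs $(y,u)$ are determined by the signs of finitely many affine functions of $x$. Hence one pair is optimal for all large $k$, and
$$Z(x_k,\xi)=A(\xi)+(x_k-\bar x)^TB(\xi)\quad\text{for all large }k,\tag{5}$$
where $A(\xi)=\lim_kZ(x_k,\xi)$ and $B(\xi)=c-T^Tu$. Choosing the first $u\in U$ for which (5) holds makes $B$ a Borel function. Lower semicontinuity gives $A\ge Z(\bar x,\cdot)$, with equality outside $M_d(\bar x)$.

The difference $\Delta_k$ of the two sides of (5) is eventually zero for every $\xi$. All of $A$, $B$ and $\Delta_k$ are bounded by $C(1+\|\xi\|)$. Dominated convergence finishes the proof. □

**Proposition 2.4.** Let $F_k\to F$ and $G_k\to G$ tamely, and let $\delta_k>0$ be arbitrary. There are $\mu,\nu\in\mathcal P_p$, indices $k_1<k_2<\dots$ and distinct nonzero vectors $w_j\to0$ such that the laws of $\Phi_*(h-Tw)$ under $\mu$ and $\nu$

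(i) equal $F$ and $G$ for $w=0$;

(ii) lie within $d_p$-distance $\delta_{k_j}$ of $F_{k_j}$ and $G_{k_j}$ for $w=w_j$.

*Proof.* Let $A,B,\Delta_k$ and $A',B',\Delta_k'$ represent the two sequences. After padding $B$ and $B'$ with zeros, we may use the same vectors $a_k$ for both.

Put $\chi(z)=\Phi_*(0,z-1)$. This function is nondecreasing and $2$-Lipschitz, vanishes on $[-1,1]$, and satisfies $|\chi(z)-z|\le1$. Hence it has a Borel right inverse $\chi^-$ with $\chi^-(0)=0$ and $|\chi^-(z)|\le|z|+1$.

Starting from $D_0=0$, we construct numbers $\theta_j\in(0,1]$ strictly decreasing to zero, indices $k_j$ and random variables $D_j\in L^p$ such that
$$\chi(\theta_jD_j)=\Delta_{k_j},\qquad\|D_j-D_{j-1}\|_p\le2^{-j-1}\min\{1,\delta_{k_1},\dots,\delta_{k_{j-1}}\}.\tag{6}$$
For given $\theta$ and $k$, define $D_j=\chi^-(\Delta_k)/\theta$ on the event $\{\Delta_k\ne0\}\cup\{\theta|D_{j-1}|>1\}$, and $D_j=D_{j-1}$ elsewhere. Then $\chi(\theta D_j)=\Delta_k$ everywhere, and
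$$\|D_j-D_{j-1}\|_p\le\|D_{j-1}1_{\{\theta|D_{j-1}|>1\}}\|_p+\|D_{j-1}1_{\{\Delta_k\ne0\}}\|_p+\frac{\|\Delta_k\|_p+P(\Delta_k\ne0)^{1/p}}{\theta}.$$
The first term tends to zero with $\theta$. For fixed $\theta$, the other two tend to zero as $k\to\infty$. We therefore choose first $\theta_j$ and then $k_j$ so that (6) holds, simultaneously for the primed variables.

By (6), $D_j$ converges in $L^p$ to some $D$, and
$$\|\chi(\theta_jD)-\Delta_{k_j}\|_p\le2\|D-D_j\|_p\le\delta_{k_j}.$$
Let $\mu$ be the law of
$$h=\begin{pmatrix}A\\-1\end{pmatrix},\qquad T=-\begin{pmatrix}B^T&0\\0&D\end{pmatrix},$$
and define $\nu$ in the same way from the primed variables. For $w=(a,\theta)$ we have $\Phi_*(h-Tw)=A+a^TB+\chi(\theta D)$. The points $w_j=(a_{k_j},\theta_j)$ have the required properties. □

## 3. CONTAMINATION TECHNIQUES AND DIFFERENTIABILITY

### 3.1. Contamination techniques

A *model* consists of a loss $Z$ as in Section 2.2, measures $\mu,\nu\in\mathcal P_p$, a closed set $X\subset\mathbb R^n$ and a bounded open set $V$ such that $X_V=X\cap\operatorname{cl}V$ is nonempty. Let $F_x$ and $G_x$ be the laws of $Z(x,\cdot)$ under $\mu$ and $\nu$. For $\mu^t=(1-t)\mu+t\nu$, $t\in[0,1]$, we put
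$$R(x,t)=\mathcal R\big((1-t)F_x+tG_x\big),\qquad\varphi_V(\mu^t)=\min_{x\in X_V}R(x,t).$$
By Proposition 2.3, (R1) and (R3), the function $R(\cdot,t)$ is lower semicontinuous, so the minimum is attained. Let $\psi_V(\mu)$ be the set of minimizers for $t=0$. We study the limit
$$\varphi_V'(\mu;\nu-\mu)=\lim_{t\to0_+}\frac{\varphi_V(\mu^t)-\varphi_V(\mu)}{t}\in[-\infty,\infty].$$
The difference quotient of the risk functional itself is
$$Q_t(F,G)=\frac{\mathcal R((1-t)F+tG)-\mathcal R(F)}{t}.$$

**Definition 3.1.** The functional $\mathcal R$ is *regular at* $F$ if
$$\liminf_{k\to\infty}Q_{t_k}(F_k,G_k)\ge\limsup_{t\to0_+}Q_t(F,G)\tag{7}$$
for every $G\in\mathcal P_p(\mathbb R)$, all $t_k\to0_+$ and all tamely convergent sequences $F_k\to F$, $G_k\to G$. It is *regular* if it is regular at every $F$.

If $\mathcal R$ is regular at $F$, constant sequences show that
$$\mathcal R'(F;G)=\lim_{t\to0_+}Q_t(F,G)$$
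exists in $[-\infty,\infty]$. This limit is finite if $\mathcal R$ is Lipschitz in $d_1$. For $\rho>0$, the functional (1) is regular at $F$ if and only if $\mathcal R_0$ is.

Part (i) below adapts the usual proof that Clarke's derivative is subadditive. Part (ii) gives a set-valued analogue of the local utility function of [13].

**Proposition 3.2.** Let $\mathcal R$ be regular at $F$.

(i) If $\mathcal R'(F;G_1)$ and $\mathcal R'(F;G_2)$ are finite, $\lambda\in(0,1)$ and $G=(1-\lambda)G_1+\lambda G_2$, then
$$\mathcal R'(F;G)\ge(1-\lambda)\mathcal R'(F;G_1)+\lambda\mathcal R'(F;G_2).$$

(ii) If $p=1$ and $\mathcal R$ is $L$-Lipschitz, there is a set $\mathcal U(F)$ of $L$-Lipschitz functions such that
$$\mathcal R'(F;G)=\min_{u\in\mathcal U(F)}\int u\,\mathrm dG-\mathcal R(F)\quad\text{for all }G.$$

*Proof.* (i) Put $\tau=(1-\lambda)t/(1-\lambda t)$ and $F^t=(1-\tau)F+\tau G_1$. Then
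$$Q_t(F,G)=\frac\tau t\,Q_\tau(F,G_1)+\lambda\,Q_{\lambda t}(F^t,G_2).$$
Along any sequence $t\to0_+$, the laws $F^t$ converge tamely to $F$. Indeed, it suffices to replace $A$ by a variable with law $G_1$ on an independent event of probability $\tau$. Now apply (7).

(ii) We have $\mathcal R'(F;(1-\lambda)F+\lambda G)=\lambda\mathcal R'(F;G)$. Hence $H(\lambda(F-G))=\lambda\mathcal R'(F;G)$, $\lambda\ge0$, defines a function on a convex cone in $L^1(\mathbb R)$. It is $L$-Lipschitz, and it is superlinear by (i).

The function $w\mapsto\sup_v\{H(v)-L\|w-v\|_1\}$ is an $L$-Lipschitz superlinear extension of $H$ to $L^1(\mathbb R)$. By the Hahn–Banach theorem, it is a pointwise minimum of functionals $w\mapsto\int\phi w\,\mathrm dz$ with $\|\phi\|_\infty\le L$. Let $u$ be the primitive of $\phi$ with $\int u\,\mathrm dF=\mathcal R(F)$. Then $\int\phi\,(F-G)\,\mathrm dz=\int u\,\mathrm dG-\mathcal R(F)$. □

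### 3.2. Derivatives of optimal value function

**Theorem 3.3.** Consider a risk functional $\mathcal R$ and a model. Suppose that one of the following conditions holds:

(i) $\mathcal R$ is regular;

(ii) $\mathcal R$ is regular at $F_x$ for all $x\in\psi_V(\mu)$, and either $\mathcal R$ is strictly monotone or $\mu(M_d(x))=0$ for all $x\in\psi_V(\mu)$.

Then the directional derivative exists and
$$\varphi_V'(\mu;\nu-\mu)=\min_{x\in\psi_V(\mu)}\mathcal R'(F_x;G_x).\tag{8}$$

*Proof.* Write $\varphi(t)=\varphi_V(\mu^t)$. For $x\in\psi_V(\mu)$ we have
$$\frac{\varphi(t)-\varphi(0)}t\le Q_t(F_x,G_x).\tag{9}$$
Hence the upper limit of the left-hand side is at most $\mathcal R'(F_x;G_x)$.

Let $t_k\to0_+$ realize the lower limit, and let $x_k$ minimize $R(\cdot,t_k)$. By Proposition 2.3 we may assume that $x_k\to\bar x$ and that, tamely,
$$F_{x_k}\to F^*\succeq F_{\bar x},\qquad G_{x_k}\to G^*\succeq G_{\bar x}.$$
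For any $x\in\psi_V(\mu)$, properties (R1) and (R3) give
$$\varphi(0)\le\mathcal R(F_{\bar x})\le\mathcal R(F^*)=\lim_kR(x_k,t_k)\le\lim_kR(x,t_k)=\varphi(0).$$
Thus $\bar x\in\psi_V(\mu)$ and $\mathcal R(F^*)=\mathcal R(F_{\bar x})$. In case (ii) we even have $F^*=F_{\bar x}$. In both cases $\mathcal R$ is regular at $F^*$.

Since $\varphi(0)\le R(x_k,0)$, we obtain from (7) that
$$\liminf_k\frac{\varphi(t_k)-\varphi(0)}{t_k}\ge\liminf_kQ_{t_k}(F_{x_k},G_{x_k})\ge\mathcal R'(F^*;G^*).$$
Finally, (R1) and the equality $\mathcal R(F^*)=\mathcal R(F_{\bar x})$ imply $Q_t(F^*,G^*)\ge Q_t(F_{\bar x},G_{\bar x})$ for every $t$. So the lower limit is at least $\mathcal R'(F_{\bar x};G_{\bar x})$. Together with (9), this proves (8), and the minimum is attained at $\bar x$. □

If $\mathcal R$ is Lipschitz on $\mathcal P_1(\mathbb R)$, Proposition 3.2 turns (8) into a double minimum of the same shape as in [2]:
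$$\varphi_V'(\mu;\nu-\mu)=\min_{x\in\psi_V(\mu)}\ \min_{u\in\mathcal U(F_x)}\int u(Z(x,\xi))\,\nu(\mathrm d\xi)-\varphi_V(\mu).$$

We turn to the converse.

**Theorem 3.4.** Suppose that the risk functional $\mathcal R$ is not regular at $F$. Then there is a model with
$$X\subset V,\qquad\psi_V(\mu)=\{0\},\qquad F_0=F,\qquad\mu(M_d(x))=0\ \text{ for all }x\in X,$$
in which $\varphi'_V(\mu;\nu-\mu)$ does not exist, even as an infinite limit.

(i) The model can be chosen with $\Phi=\Phi_*$ and a countable compact set $X$.

(ii) If $\mathcal R$ is Lipschitz in $d_p$ and has the form (1) with $\rho<1$, the model can instead be chosen with $X=[-1,1]^n$.

*Proof.* (i) Since (7) fails, there are $G$, tamely convergent sequences $F_k\to F$ and $G_k\to G$, numbers $t_k\to0_+$ and real numbers $b_1<b_2$ such that
$$Q_{t_k}(F_k,G_k)<b_1\quad\text{for all }k,\qquad b_2<\limsup_{t\to0_+}Q_t(F,G).\tag{10}$$
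By (R3), there are $\delta_k\in(0,1/k)$ such that the first inequality persists when $F_k$ and $G_k$ are moved by at most $\delta_k$. Apply Proposition 2.4 with these numbers. After relabelling, we may assume that $F_j$ and $G_j$ are exactly the laws of $\Phi_*(h-Tw_j)$ under $\mu$ and $\nu$. They still converge in $d_p$ to $F$ and $G$, and they satisfy (10).

Add one coordinate to the decision, and let
$$x=(w,r),\qquad Z(x,\xi)=r+\Phi_*(h-Tw).$$
Put $\varepsilon=(b_2-b_1)/2$ and
$$x_j=\big(w_j,\ \mathcal R(F)-\mathcal R(F_j)+\varepsilon t_j\big).$$
Then $x_j\to0$ and $R(0,0)=\mathcal R(F)$. By (R2) and (10),
$$R(x_j,0)=\mathcal R(F)+\varepsilon t_j,\qquad R(x_j,t_j)<\mathcal R(F)+(b_1+\varepsilon)t_j.\tag{11}$$
Moreover, $R(x_j,t)\to R(0,t)$ for each fixed $t$.

We select indices $j_1<j_2<\dots$ with $\|x_{j_l}\|_\infty\le2^{-l}$ and numbers $\tau_l\in(0,1/l)$ recursively. Given $j_1,\dots,j_l$, choose $\tau_l$ so that
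$$R(x,\tau_l)>\mathcal R(F)+b_2\tau_l\tag{12}$$
for $x=0,x_{j_1},\dots,x_{j_l}$. For $x=0$, this holds for some arbitrarily small $\tau_l$ by (10). For the other points, it holds for all small $\tau_l$, by (11) and continuity in $t$. Then choose $j_{l+1}$ so large that (12) holds for every $x_j$ with $j\ge j_{l+1}$.

Let $K=\{0,x_{j_1},x_{j_2},\dots\}$, and take $X=K$ and $V=(-2,2)^n$. By (11), $0$ is the only minimizer for $t=0$. The difference quotient of $\varphi_V$ is at least $b_2$ at $t=\tau_l$, and at most $b_1+\varepsilon<b_2$ at $t=t_{j_l}$. Hence it has no limit. The sets $M_d(x)$ are empty because $\Phi_*$ is continuous.

(ii) In the model just constructed, $R(\cdot,t)$ is Lipschitz on $\mathbb R^n$ for the maximum norm, with a constant $L$ independent of $t$. We add a random penalty which makes all points outside $K$ nonoptimal.

Let $d(y)$ be the distance from $y$ to $K$ in the maximum norm. The set $\{d\le2^{-l}\}$ is covered by $l+1$ cubes of radius $2^{1-l}$. Therefore $d^{1-n}$ is integrable on $[-2,2]^n$. Let $\zeta$ have a density proportional to $d^{1-n}$ on this cube. Given $\zeta$, let $\varrho$ be uniform on $[d(\zeta)/2,\,3d(\zeta)/4]$. Take the pair $(\zeta,\varrho)$ independent of the original data under both measures, and put
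$$\Pi(x)=M\cdot1_{\{\|x-\zeta\|_\infty<\varrho\}},\qquad x\in[-1,1]^n .$$
This penalty vanishes on $K$. If $\|\zeta-x\|_\infty<d(x)/3$, then $2d(x)/3<d(\zeta)<4d(x)/3$, and so $\Pi(x)=M$. Hence $\mathrm E\Pi(x)\ge\kappa Md(x)$, with $\kappa>0$ independent of $x$ and $M$.

The $2n$ numbers $z_i^\pm=(\varrho\pm(x_i-\zeta_i))/5$ lie in $(-1,1)$, and $\Pi(x)$ equals
$$\min\Big\{My':\ y_i^\pm\ge z_i^\pm,\ \ y'\ge\sum_i(y_i^++y_i^-)-(2n-1),\ \ y_i^\pm\in\mathbb Z_+,\ y'\ge0\Big\}.$$
With slack variables, this is a recourse problem satisfying (A1) and (A2). Its value function is discontinuous only where some $z_i^\pm$ is an integer, which has probability zero for each $x$.

Replace $Z$ by $Z+\Pi$. This leaves $R(x,t)$ unchanged on $K$. By (1) and the monotonicity of $\mathcal R_0$, it raises $R(x,t)$ by at least $(1-\rho)\kappa Md(x)$ elsewhere. Choose $M$ with $(1-\rho)\kappa M>L$. Then every point of $[-1,1]^n\setminus K$ is strictly worse than its nearest point in $K$, for every $t$. So the optimal values and solutions on $[-1,1]^n$ are those of part (i). □

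Combining the two theorems, we obtain the characterization.

**Theorem 3.5.** For a functional $\mathcal R$ satisfying (R1)–(R3), the following statements are equivalent.

(a) $\mathcal R$ is regular.

(b) In every model, $\varphi'_V(\mu;\nu-\mu)$ exists and is given by (8).

(c) $\varphi'_V(\mu;\nu-\mu)$ exists in every model with the recourse function $\Phi_*$, with $X\subset V$ and with a unique optimal solution under $\mu$.

If $\mathcal R$ is Lipschitz in $d_p$ and has the form (1) with $\rho<1$, they are also equivalent to:

(d) $\varphi'_V(\mu;\nu-\mu)$ exists in every model with $X=[-1,1]^n\subset V$ and $\mu(M_d(x))=0$ for all $x\in X$.

*Proof.* Theorem 3.3 shows that (a) implies (b), and (b) implies (c) and (d). By Theorem 3.4, statement (c) implies (a), and so does (d) under the additional assumption. □

## 4. PARTICULAR RISK MEASURES

### 4.1. Mean–CVaR and distortion risk measures

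**Corollary 4.1.** Every risk functional which is concave in the distribution is regular. In particular, the mean-CVaR functional (2) satisfies, for every $\rho\in[0,1]$ and in every model with $\mu,\nu\in\mathcal P_1$,
$$\varphi_V'(\mu;\nu-\mu)=\min_{x\in\psi_V(\mu)}\ \min_{\eta\in I(F_x)}\int f_\eta(Z(x,\xi))\,\nu(\mathrm d\xi)-\varphi_V(\mu).$$

*Proof.* By concavity, $Q_{t_k}(F_k,G_k)\ge Q_t(F_k,G_k)$ whenever $t_k\le t$. Letting $k\to\infty$ and then $t\to0_+$ gives (7).

The functional (2) is concave, being a minimum of affine functionals. For mixtures of $F$ and $G$, the minimum in (2) may be restricted to a compact interval containing $I(F)$ and $I(G)$. Danskin's theorem [7] says that, for continuous functions $a,b$ on a compact set, the right derivative of $\min(a+tb)$ at zero is the minimum of $b$ over the minimizers of $a$. It gives $\mathcal R'(F;G)=\min_{\eta\in I(F)}\int f_\eta\,\mathrm dG-\mathcal R(F)$. Now use (8). □

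This is [2, Theorem 3.1] without the assumptions on discontinuities, higher moments and complete local minimizers.

Concavity in the distribution is not necessary. Let $g:[0,1]\to[0,1]$ be nondecreasing and Lipschitz, with $g(0)=0$ and $g(1)=1$. The distortion risk measure
$$\mathcal R_g(F)=\int_{\mathbb R}\big(g(1-F(z))-1_{\{z<0\}}\big)\,\mathrm dz$$
satisfies (R1)–(R3). Write $g[v,w]=(g(w)-g(v))/(w-v)$ for $v\ne w$.

**Proposition 4.2.** $\mathcal R_g$ is regular if and only if the one-sided derivatives of $g$ exist and satisfy
$$g'_+(u)=\liminf_{v,w\to u}g[v,w]\quad(0\le u<1),\qquad g'_-(u)=\limsup_{v,w\to u}g[v,w]\quad(0<u\le1).\tag{13}$$

*Proof.* Assume (13). Put $S_k=1-F_k$, $S=1-F$, $e_k=F_k-G_k$ and $e=F-G$. Then $S_k\to S$ and $e_k\to e$ almost everywhere, $e_k\to e$ in $L^1$, and
$$Q_{t_k}(F_k,G_k)=\int e_k\;g[S_k,\,S_k+t_ke_k]\,\mathrm dz,$$
where the integrand is zero if $e_k=0$. The integrand is bounded in absolute value by a constant times $|e_k|$. By (13), its lower limit is at least $g'_+(S)e^+-g_-'(S)e^-$. Fatou's lemma gives
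$$\liminf_kQ_{t_k}(F_k,G_k)\ge\int\big(g'_+(S)e^+-g'_-(S)e^-\big)\,\mathrm dz .$$
By dominated convergence, the right-hand side equals $\lim_tQ_t(F,G)$.

Conversely, let $u<1$, and let $v_k<w_k$ both tend to $u$. The Bernoulli laws $F_k$ with means $v_k$ converge tamely to the Bernoulli law $F$ with mean $u$. Let $G$ be the unit mass at $1$ and $t_k=(w_k-v_k)/(1-v_k)$. Then $Q_{t_k}(F_k,G)=(1-v_k)g[v_k,w_k]$, so (7) yields
$$\liminf_kg[v_k,w_k]\ge\limsup_{w\downarrow u}g[u,w].$$
This is the first condition in (13). The second follows in the same way from the unit mass at $0$. □

For a piecewise $C^1$ distortion, (13) says that $g$ has no convex corner. Thus (8) holds for every $C^1$ distortion, concave or not. The Range Value at Risk, which averages the quantiles between two levels in $(0,1)$, is not regular.

### 4.2. Convex risk measures

Let $\mathcal R$ be a real-valued law-invariant convex risk measure on $L^1(0,1)$. Denote by $\Sigma(F)$ the set of its nondecreasing subgradients at $F^{-1}$. This set is nonempty, because the nondecreasing rearrangement of a subgradient at $F^{-1}$ is again a subgradient. This follows from the law invariance of the conjugate and the Hardy–Littlewood inequality.

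The formula for $\mathcal R'$ in the next proof is of the type obtained in [10, 12].

**Proposition 4.3.** Let $F\in\mathcal P_1(\mathbb R)$ be continuous and strictly increasing on $\mathbb R$. Then $\mathcal R$ is regular at $F$ if and only if $\Sigma(F)$ is a singleton.

*Proof.* Let $F_k\to F$ and $G_k\to G$ in $d_1$, let $t_k\to0_+$, and put $H_k=(1-t_k)F_k+t_kG_k$. For bounded $\sigma$, Fubini's theorem gives
$$\frac1{t_k}\int_0^1\sigma\,(H_k^{-1}-F_k^{-1})\,\mathrm du=\int_{\mathbb R}\frac1{t_k}\int_{H_k(z)}^{F_k(z)}\sigma(u)\,\mathrm du\,\mathrm dz.\tag{14}$$
This quantity is a lower bound for $Q_{t_k}(F_k,G_k)$ if $\sigma=\sigma_k\in\Sigma(F_k)$, and an upper bound if $\sigma=\sigma_k\in\Sigma(H_k)$.

In either case the $\sigma_k$ are uniformly bounded, since $\mathcal R$ is locally Lipschitz. By Helly's theorem, a subsequence converges pointwise, and the limit $\sigma$ belongs to $\Sigma(F)$. The value $F(z)$ is a continuity point of $\sigma$ for all but countably many $z$. Hence (14) converges along the subsequence to
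$$\Lambda_\sigma(G)=\int\sigma(F)(F-G)\,\mathrm dz=\int u_\sigma\,\mathrm d(G-F),$$
where $u_\sigma$ is a primitive of $\sigma\circ F$. If $\Sigma(F)$ is a singleton, this proves regularity. In general, constant sequences give $\mathcal R'(F;G)=\max_{\sigma\in\Sigma(F)}\Lambda_\sigma(G)$.

Now let $\mathcal R$ be regular at $F$. Let $G_1$ and $G_2$ be $F$ conditioned on an event of probability $\lambda\in(0,1)$ and on its complement. Then $\lambda\Lambda_\sigma(G_1)+(1-\lambda)\Lambda_\sigma(G_2)=0$ for all $\sigma$. By Proposition 3.2(i),
$$0=\mathcal R'(F;F)\ge\lambda\Big(\max_\sigma\Lambda_\sigma(G_1)-\min_\sigma\Lambda_\sigma(G_1)\Big).$$
As the event is arbitrary, any two functions $u_\sigma$ differ by a constant $F$-almost everywhere, and by continuity everywhere. Hence the corresponding monotone functions $\sigma$ agree almost everywhere. □

Next, let $\ell$ be convex and strictly increasing, with $\ell(0)=0$ and $\ell(z)\le C(1+|z|^p)$. The shortfall risk measure $\mathcal R_\ell(F)$ is the root $m$ of $\int\ell(z-m)\,\mathrm dF(z)=0$. It is a convex risk measure on $L^p$.

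**Proposition 4.4.** $\mathcal R_\ell$ is regular if and only if $\ell$ is differentiable. In particular, expectiles at levels $\tau\in(1/2,1)$, which correspond to $\ell(z)=\tau z^+-(1-\tau)z^-$, are not regular.

*Proof.* Let $m_k$ and $m_k'$ be the values of $\mathcal R_\ell$ at $F_k$ and at $(1-t_k)F_k+t_kG_k$. Both tend to $m=\mathcal R_\ell(F)$, and
$$(1-t_k)\int\big(\ell(z-m_k)-\ell(z-m_k')\big)\,\mathrm dF_k=t_k\int\ell(z-m_k')\,\mathrm dG_k.\tag{15}$$
If $\ell$ is differentiable, then $\ell'$ is continuous, positive and bounded by $C'(1+|z|^{p-1})$. By the mean value theorem,
$$Q_{t_k}(F_k,G_k)\to\frac{\int\ell(z-m)\,\mathrm dG}{\int\ell'(z-m)\,\mathrm dF},$$
which proves regularity.

If $\ell$ has a corner at $z_0$, take a finitely supported $F$ with an atom at $z_0$ and $\int\ell\,\mathrm dF=0$. The numbers $\beta_\pm=\int\ell'_\pm\,\mathrm dF$ satisfy $0<\beta_-<\beta_+$. For constant sequences, (15) gives
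$$\mathcal R_\ell'(F;G)=\max\{\Lambda/\beta_-,\ \Lambda/\beta_+\},\qquad\Lambda=\int\ell\,\mathrm dG .$$
This is not concave in $G$, so $\mathcal R_\ell$ is not regular by Proposition 3.2(i). □

**Proposition 4.5.** Let $\mathcal R(Y)=\mathrm EY+\rho\,\|[Y-\mathrm EY]^+\|_p$ with $\rho\in(0,1]$.

(i) For every $p\ge1$, $\mathcal R$ is not regular at the unit mass at $0$.

(ii) For $p=1$, $\mathcal R$ is regular at $F$ if and only if $F$ has no atom at its mean.

*Proof.* (i) Let $F$ and $G$ be the unit masses at $0$ and $-1$. Then $Q_t(F,G)\to-1+\rho$. The uniform laws $F_k$ on $\{-1/k,1/k\}$ converge tamely to $F$. For $t<1/k$,
$$\mathcal R((1-t)F_k+tG)=-t+\rho\Big(\frac{1-t}2\Big)^{1/p}\Big(\frac1k+t\Big).$$
With $t_k=k^{-2}$ we get $Q_{t_k}(F_k,G)\to-1+2^{-1/p}\rho$, which violates (7).

(ii) Let $m_k$ be the mean of $F_k$, let $m_k+\theta_k$ be the mean of $G_k$, and put $m_k'=m_k+t_k\theta_k$. Denote the limits of $m_k$ and $\theta_k$ by $m$ and $\theta$. We have
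$$Q_{t_k}(F_k,G_k)=\theta_k+\rho\int[z-m_k']^+\,\mathrm d(G_k-F_k)-\frac\rho{t_k}\int_{m_k}^{m_k'}(1-F_k)\,\mathrm dz .$$
If $F$ is continuous at $m$, this converges to a limit which depends only on $F$ and $G$, so (7) holds. Otherwise, for constant sequences, the last term tends to
$$\rho\max\{-\theta(1-F(m)),\ -\theta(1-F(m-))\},$$
while the other terms have limits affine in $G$. Hence $\mathcal R'(F;\cdot)$ is not concave, and Proposition 3.2(i) applies. □

Absence of an atom at the mean is also assumed in [11, Theorem 3.3]. The final example shows that, without it, differentiability can fail even for simple integer recourse with nonnegative costs and bounded densities.

**Example 4.6.** Let $\mathcal R(Y)=\mathrm EY+\mathrm E[Y-\mathrm EY]^+$, and let
$$Z(x,h)=\tfrac23x+\lceil h-x\rceil^+,\qquad X=[-0.01,0.01]\subset V.$$
The density of $\mu$ equals $1$ on $[0,0.01]$. On the part of $[-2^{-j},-2^{-j-1})$ contained in $X$, it equals $1$ for even $j$ and $2$ for odd $j$. Mass $1/4$ is spread uniformly on $[1.4,1.6]$. The rest is spread uniformly on $[-0.6,-0.4]$ and $[0.4,0.6]$, divided so that $\mu(h\le0)=1/4$. The measure $\nu$ spreads mass $3/4$ uniformly on $[-0.6,-0.4]$ and mass $1/4$ uniformly on $[1.4,1.6]$.

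Under $\mu^t$, the recourse cost equals $0,1,2$ with probabilities $w,\ 3/4-w,\ 1/4$, where $w=(1-t)\mu(h\le x)+3t/4$. Therefore
$$R(x,t)=\tfrac23x+\begin{cases}\tfrac{23}{16}-\tfrac34w,&w\le\tfrac14,\\[2pt]\tfrac54+\tfrac14w-w^2,&w\ge\tfrac14.\end{cases}$$
For $t\le0.01$ we have $w\le0.27$, and $0.99\le\partial w/\partial x\le2$ almost everywhere. So $R(\cdot,t)$ decreases while $w<1/4$ and increases afterwards. The minimizer $x_t$ solves $\mu([x_t,0])=t/(2(1-t))$, and $\varphi_V(\mu^t)=\tfrac54+\tfrac23x_t$.

For large $j$, the mean density on $[-2^{-j},0]$ alternates between $4/3$ and $5/3$. Hence the difference quotient of the optimal value has both $-1/4$ and $-1/5$ as limit points.
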